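# Local Feature Selection, Effective Sample Size, and Generalization of Decision Trees under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimension, a mild shift in every feature makes the effective sample size (ESS) exponentially small. Feature selection is the usual remedy, but it cannot help when many features are relevant. A decision tree selects features locally, reading a different small set for each input. We determine how much of the resulting gain in ESS survives when the tree has to be learned. Let $s$ be the number of leaves and $\mathsf e$ the ESS of the leaves. If the partition is known, about $s/\mathsf e$ source labels are needed. If it is unknown and the source features may be dependent, the minimax answer is $s/\mathsf e^2$. If the source features are independent, the answer is $s/\mathsf e+1/\mathsf e^2$. These orders hold up to the depth, logarithms, and a factor $s^{o(1)}$. For moderate shifts from an independent source, learning which features to read therefore costs almost nothing. One estimator, which uses no target data, achieves this simultaneously for a class of targets whose features may be dependent.

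## 1 Introduction

Under covariate shift, labeled data come from a source distribution $Q$, predictions are evaluated under a target distribution $P$, and the conditional law of the label is the same in both [2]. Importance weighting corrects the shift at a price measured by the population effective sample size,
$$\mathrm{ESS}^*(P,Q)=1/\mathbb E_Q[(dP/dQ)^2].$$
Polo and Vicente [1] related this quantity to generalization, showed that it cannot increase when features are added, and recommended selecting features before adapting. Their experiments use decision trees. They left open the case of reductions that are nonlinear or are learned from the training data.

A tree is itself such a reduction, and a powerful one. Suppose each of $d$ features has density ratio at most $W$, and the regression function is a binary tree of depth $L$. The ESS of all features can be $W^{-d}$. Even the ESS of the relevant features can be $W^{-(2^L-1)}$. Each input, however, meets only $L$ features, and the ESS of the leaves is at least $W^{-L}$.

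It is not clear that a learner can obtain this last ESS. Its error depends on two paths, one in the true tree and one in the fitted tree. The usual argument therefore bounds the target error by about $(2W^2)^L/n$, whereas a known partition gives $(2W)^L/n$.

Our main result, Theorem 5.6, removes the second factor $W^L$ when $W\le2$ and the source features are independent. For categorical features we obtain the full minimax picture. The shift is then measured by an exponent $h\in(0,1]$, and the ESS of $s$ leaves is $\mathsf e=s^{1-1/h}$.

| Setting | Excess target risk | Labels for fixed accuracy |
|---|---|---|
| Known partition | $s\,n^{-h}$ | $s/\mathsf e$ |
| Unknown tree, independent source | $s^{\max\{1,\,2-2h\}}\,n^{-h}$ | $s/\mathsf e+1/\mathsf e^2$ |
| Unknown tree, dependent source | $s^{2-h}\,n^{-h}$ | $s/\mathsf e^2$ |

Each row is both an upper and a lower bound, up to the factors mentioned in the abstract. The dimension enters only through $\log d$.

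Section 2 reviews earlier work. Section 3 defines the models and treats a known partition. Section 4 establishes the unavoidable costs of an unknown tree. Section 5 constructs the estimator and applies it to a Gaussian example. Section 6 concludes, and the appendix contains the proofs.

## 2 Related Work

Cortes, Mansour and Mohri [3] bound the error of weighted risk minimization through the ESS of all features. Wang and Rudin [4], Stojanov et al. [5] and Polo and Vicente [1] increase the ESS by reducing dimension. More recently, Jiao et al. [6] have analyzed weighting in a learned latent space, with dimensions and overlap constants held fixed. Clivio et al. [7] study which representations improve overlap. Our question is the optimal dependence on overlap when the representation is unknown.

Minimax rates under covariate shift are known for smooth functions [8, 9, 10]. Our exponent $h$ is an analogue, for cells, of the transfer exponent of Kpotufe and Martinet [8]. The closest work on trees is by Galbraith and Kpotufe [11], who prune a given dyadic partition. Here the splitting features themselves must be found. Klivans, Stavropoulos and Vasilyan [12] learn trees in a model where the algorithm may reject a shifted target.

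A general route to target guarantees is to combine a source error bound with a transfer inequality [13, 14]. For trees this route gives the last row of the table, and Theorem 4.1 shows that it cannot give the middle row. Ma, Pathak and Wainwright [15] found a related gap for least squares in kernel classes. To our knowledge, the middle row and the lower bound in the last row are new.

Several tools are borrowed. Our targets generalize Santha–Vazirani sources [16]. Selection by pairwise tests goes back to Le Cam, and Lemma 5.4 follows Birgé [17]; see also [18]. The new ingredients are a class of targets closed under local feature selection (Lemma 5.2) and a recursion that applies such tests in only about $\sqrt{\log s}$ rounds.

## 3 Effective Sample Size and Generalization of Trees

### 3.1 Trees and shifts

We observe $n$ independent copies of $(X,Y)$, where $X\sim Q$ has $d$ features and $Y\in[0,1]$. The regression function $F(x)=\mathbb E[Y\mid X=x]$ is shared by both domains. The excess target risk of $f$ under squared loss is
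$$\mathcal E_P(f)=\int(f-F)^2\,dP .$$

Each internal node of a tree splits on one feature, and each leaf carries a value in $[0,1]$. We identify a node $v$ with its path from the root and with its *cell*, the possibly empty set of inputs that reach it. Its depth is $|v|$, and $S_v$ is the set of features on its path. We take $s\ge2$ and $L\ge1$. Constants $c,C$ are universal unless they have a subscript.

**Definition 3.1.** In both of the following models $Q=Q_1\otimes\dots\otimes Q_d$.

* *Continuous model, with parameter $W\ge1$.* Each $Q_i$ is an atomless law on $\mathbb R$, and splits are thresholds. A target is *admissible* if, in some ordering of the features, the conditional law of each feature $i$ given the earlier ones has density at most $W$ with respect to $Q_i$.
* *Categorical model, with parameter $h\in(0,1]$.* Each feature takes between $2$ and $B$ values, all with positive source probability. A split has one child per value. A target is *admissible* if, in some ordering, $P(x_i=a\mid\text{earlier features})\le Q_i(a)^h$ for all $i,a$.

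Integrating out the features in reverse order shows that every cell satisfies, respectively,
$$P(v)\le W^{|v|}Q(v)\qquad\text{or}\qquad P(v)\le Q(v)^h. \tag{1}$$
For a source of fair bits, admissibility says exactly that every conditional ESS is at least $1/(1+(2^{1-h}-1)^2)$.

### 3.2 The ESS of a known partition

The ESS of the leaves of a tree is $\big(\sum_\ell P(\ell)^2/Q(\ell)\big)^{-1}$. In the continuous model it is at least $W^{-L}$ for depth $L$.

In the categorical model, $s$ cells with target mass $1/s$ and source mass $s^{-1/h}$ give the value $\mathsf e=s^{1-1/h}$. For $h\ge1/2$ no tree with $s$ leaves has a smaller ESS, because $\sum_{\ell:P(\ell)>0}P(\ell)^{2-1/h}\le s^{1/h-1}$.

We say that *a lower bound $\varepsilon$ holds* if there is a pair $(P,Q)$ for which every estimator, even one that knows $P$ and $Q$, has $\mathbb E\,\mathcal E_P\ge\varepsilon$ for some tree in the class. All our lower bounds use noiseless binary labels.

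**Theorem 3.2 (Known partition).** *Suppose $F$ is a tree whose partition is known.*

*(a) In the continuous model with depth at most $L$, leaf averages satisfy $\mathbb E\,\mathcal E_P\le(2W)^L/n$. If $W\le2$ and $d\ge2^L$, the lower bound $c\min\{1,(2W)^L/n\}$ holds for every source in the model.*

*(b) In the categorical model with at most $s$ leaves, leaf averages satisfy $\mathbb E\,\mathcal E_P\le s\,n^{-h}$, and the lower bound $c\min\{1,s\,n^{-h}\}$ holds. If $d\ge s\ge\log_2(8n)$, the lower bound $c\min\{1,s\,n^{-h}/\log(2n)\}$ holds for the source of fair bits, with depth $\lceil\log_2(2n)\rceil$.*

## 4 The Role of Dependence

An unknown tree creates two further costs. The first is present even with independent features.

**Theorem 4.1 (Independent source).** *Consider the categorical model with at most $s\ge3$ leaves and depth at most $2$.*

*(a) The lower bound $c\min\{1,s^{2-2h}n^{-h}\}$ holds.*

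*(b) There are an admissible pair and two trees whose squared distance is at most $s/n$ under $Q$ and at least $c\min\{1,s^{2-h}n^{-h}\}$ under $P$.*

Part (a) exceeds the known-partition rate only when $h<1/2$. Part (b) shows that the usual source guarantee, of order $s/n$, cannot by itself give a target rate better than $s^{2-h}n^{-h}$.

With dependent features, no estimator improves on that rate. Call an arbitrary pair of laws on a finite product space *$h$-compatible* if $P(v)\le Q(v)^h$ for every cell and, in some ordering,
$$P(x_i=a\mid\text{earlier features})\le Q(x_i=a\mid\text{earlier features})^h .$$
For independent sources this is the same as admissibility.

**Theorem 4.2 (Dependent source).** *For every $h$-compatible pair and every regression tree with at most $s$ leaves, a least squares estimator satisfies*
$$\mathbb E\,\mathcal E_P\le C\,s^{2-h}\big(\log(nsd)/n\big)^h .$$
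*For $h<1$ and $s\ge s_0(h)$, the lower bound $c_h\min\{1,s^{2-h}n^{-h}\}$ holds over $h$-compatible pairs. It holds already with depth $2$, a product target, and $d,B\le 50s$.*

## 5 The use of local feature selection to attain the ESS of the leaves

We now return to independent sources. The estimator knows the source law of the features and the shift parameter. It receives no target data.

### 5.1 A class of targets closed under local selection

Put $m_i(x_i)=W$ in the continuous model and $m_i(x_i)=Q_i(x_i)^{h-1}$ in the categorical model. On a nonempty cell $v$, the product $\prod_{i\in S_v}m_i(x_i)$ is a constant $w(v)$. It equals $W^{|S_v|}$ or $Q(v)^{h-1}$, respectively.

**Definition 5.1.** For two inputs $U,V$ and $S\subseteq[d]$, define the finite set
$$K_S=\{z:\ z_i\in\{U_i,V_i\}\text{ for }i\in S,\quad z_i=V_i\text{ for }i\notin S\}.$$
Let $\mathcal P$ be the class of laws $\nu$ for which there is a random pair $(U,V)$, with $U\sim\nu$, such that
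$$\mathbb E\sum_{z\in K_S}f(z)\le\int f(z)\prod_{i\in S}m_i(z_i)\,Q(dz) \tag{2}$$
for every $S$ and every measurable $f\ge0$.

Taking $S=[d]$ shows that $\nu\ll Q$. The useful property of (2) is that it survives replacing $U$ by any point of $K_{[d]}$, however that point is chosen.

**Lemma 5.2.** *Every admissible target belongs to $\mathcal P$. For every $\nu\in\mathcal P$ and every tree $\tau$, there is $\nu^\tau\in\mathcal P$ such that, for every nonempty leaf $\ell$,*
$$\nu^\tau(\ell)=\nu(\ell),\qquad d\nu^\tau/dQ\le w(\ell)\ \text{ on }\ell .$$
*In particular, $\nu(v)\le w(v)Q(v)$ for every nonempty cell.*

We measure errors on a cell $v$ by the seminorm
$$\|f\|_v=\sup_{\nu\in\mathcal P}\Big(\int_v f^2\,d\nu\Big)^{1/2}.$$
If cells $v'$ partition $v$, then $\|f\|_v^2\le\sum_{v'}\|f\|_{v'}^2$.

Fix a depth bound $L$ and a dictionary of $M$ splits, each with at most $B$ children. Let $\mathcal T(v,r)$ be the finite class of trees rooted at $v$ that use this dictionary, have at most $r$ leaves, have total depth at most $L$ (counting the path to $v$), and take values in $\{0,1/n,\dots,1\}$.

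Given a block size $N$ and a confidence parameter $\Lambda\ge1$, set $u=\Lambda/N$ and
$$\psi(v,r)=\begin{cases}W^{2L-|v|}\,u&\text{in the continuous model,}\\ r^{2-2h}\,u^h&\text{in the categorical model.}\end{cases}$$

**Lemma 5.3 (Testing).** *Let $R,R'\in\mathcal T(v,r)$ satisfy $\|R-R'\|_v>12\sqrt{\psi(v,r)}$. There is a test based on $N$ source observations such that, for every $F$, with probability at least $1-2e^{-\Lambda}$ its loser $R^-\in\{R,R'\}$ satisfies*
$$\|R-R'\|_v\le8\|F-R^-\|_v .$$

**Lemma 5.4 (Selection).** *Given candidates $R_j\in\mathcal T(v,r_j)$ for $1\le j\le J$, and $N$ source observations, one can select a candidate $\widehat R$ such that, with probability at least $1-J^2e^{-\Lambda}$,*
$$\|\widehat R-F\|_v^2\le225\min_j\big\{\|R_j-F\|_v^2+\psi(v,r_j)\big\}.$$

### 5.2 The estimator and the main results

Selecting among all trees at once would require $\Lambda$ of order $s$, which gives the slow rate of Theorem 4.2. Selecting one level at a time would lose a constant factor at every level. We instead let the subtree size grow by a factor $b$ in each of $k$ rounds, where
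$$k=\big\lceil\sqrt{\log_2s}\,\big\rceil,\qquad b=2^k,\qquad b^k\ge s .$$

Split the sample into $k+1$ blocks of size $N=\lfloor n/(k+1)\rfloor$. We assume $n\ge k+1$, since the final bounds are trivial otherwise. For $\delta\in(0,1)$, put
$$J=(n+1)\,s\,(2bLBM)^{bL},\qquad \Lambda=\log\frac{(k+1)(2BM)^LJ^2}{\delta}.$$
Then
$$\frac1n\le u\le e^{C\sqrt{\log s}}\;\frac{L\log(nsLBM/\delta)}{n}. \tag{3}$$

Round $j$ uses a fresh block and produces a tree $R^j_v$ for every node $v$ of depth at most $L$ that the dictionary can form.

* **Round $0$.** Apply Lemma 5.4 to the constants in $\mathcal T(v,1)$.
* **Round $j=1,\dots,k$.** List every partition tree $\sigma$ rooted at $v$ with at most $bL$ internal nodes and total depth at most $L$. Let $G_\sigma$ equal $R^{j-1}_{v'}$ on each leaf $v'$ of $\sigma$. For each $r\le s$, let $R_{\sigma,r}$ be a member of $\mathcal T(v,r)$ nearest to $G_\sigma$ in $\|\cdot\|_v$. Apply Lemma 5.4 to these candidates.

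The output is $\widehat F=R^k_{\rm root}$.

For a node $v$ of a tree $T$, let $s_v$ be the number of leaves below it. A *cut* of $T$ is a set of nodes that meets every root-to-leaf path exactly once.

**Theorem 5.5 (Oracle inequality).** *For every $F$, with probability at least $1-\delta$, every $T\in\mathcal T({\rm root},s)$ satisfies*
$$\sup_{P\in\mathcal P}\mathcal E_P(\widehat F)\le2250^{\,k+1}\Big[\sum_{\ell\text{ leaf of }T}\|F-T\|_\ell^2+\max_{\pi\text{ cut of }T}\ \sum_{v\in\pi}\psi(v,s_v)\Big].$$

The cost of comparing two paths is largest near the root, where there are few nodes. Near the leaves there are many nodes, but competing candidates share most of their path. This gives the main result.

**Theorem 5.6 (Minimax rates for unknown trees).** *There are estimators for which, with probability at least $1-\delta$, the following bounds hold simultaneously for all admissible targets.*

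*(a) In the continuous model with $W\le2$, if $F$ is a tree of depth at most $L$ with arbitrary thresholds, then*
$$\mathcal E_P(\widehat F)\le e^{C\sqrt L}\;\frac{(2W)^L\log(2dn/\delta)}{n}.$$

*(b) In the categorical model, if $F$ is a tree with at most $s$ leaves and depth at most $L$, then*
$$\mathcal E_P(\widehat F)\le e^{C\sqrt{\log s}}\;s^{\max\{1,\,2-2h\}}\Big(\frac{L\log(nsdB/\delta)}{n}\Big)^{h}.$$

Part (a) matches Theorem 3.2(a). Part (b) matches Theorem 3.2(b) for $h\ge1/2$ and Theorem 4.1(a) for $h\le1/2$.

The construction behind Theorem 4.1 uses very unbalanced categories. For classification with a margin and uniform categories, the transition at $h=1/2$ disappears.

**Theorem 5.7 (Classification).** *Suppose $Y\in\{0,1\}$, $|F-1/2|\ge\gamma>0$, and the Bayes classifier $F^\circ=\mathbf 1\{F>1/2\}$ is a tree. There are classifiers for which, with probability at least $1-\delta$, the following bounds hold for all admissible targets.*

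*(a) In the continuous model with depth at most $L$ and any $W\ge1$,*
$$P(\widehat F\ne F^\circ)\le e^{C_\gamma\sqrt L}\,(2W)^L\log(2dn/\delta)/n .$$

*(b) In the categorical model with uniform $Q_i$, at most $s$ leaves, any depth and any $h\in(0,1]$,*
$$P(\widehat F\ne F^\circ)\le e^{C_\gamma\sqrt{\log s}}\,s\,\big(\log(2n)\log(nsdB/\delta)/n\big)^h .$$

### 5.3 A toy example

The toy experiment of [1] takes $Q=\mathcal N(0,I_d)$ and $P=\mathcal N(\lambda\mathbf 1,I_d)$, so that $\mathrm{ESS}^*=e^{-d\lambda^2}$. Call a threshold tree a *median tree* if every split halves the source mass of its cell. Let $\Phi$ be the standard normal distribution function.

**Corollary 5.8.** *Let $Q=\mathcal N(0,I_d)$, and let $F$ be a median tree with at most $s$ leaves and depth at most $L$. The bound of Theorem 5.6(b) holds with $B=2$ and $h=\log_2(1/\Phi(\lambda))$, simultaneously for all targets under which*
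$$x_i\mid x_1,\dots,x_{i-1}\sim\mathcal N\big(\mu_i(x_1,\dots,x_{i-1}),1\big),\qquad|\mu_i|\le\lambda .$$

For $\lambda\le0.54$ we have $h\ge1/2$. A fixed accuracy is then reached with $s^{1/h+o(1)}L\log(2d)$ labels, although the ESS of all features can decay exponentially in $d$.

## 6 Conclusion

The ESS that governs a learned tree is determined by its paths. Dependence among source features can force this ESS to be squared. With independent source features and moderate shifts, the ESS of the true partition is attainable without knowing that partition.

The results have three limits. The estimator is not computationally efficient. It requires the source law of the features. Finally, optimality is in the worst case over the admissible class and up to a factor $s^{o(1)}$, so a particular pair, such as the Gaussian pair of [1], may allow a faster rate. It remains open whether a practical tree algorithm attains these bounds.

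## 7 Appendix

### 7.1 Proofs and Derivations

#### 7.1.1 Proof of Theorem 3.2

*Upper bounds.* Predict $1/2$ on leaves with no observations. Given that leaf $\ell$ contains $N_\ell$ observations, its mean squared error is at most $1/(N_\ell+1)$. The expectation of this is at most $\min\{1,1/(nQ(\ell))\}$, which is at most $(nQ(\ell))^{-h}$. Multiply by $P(\ell)$, apply (1), and sum over the leaves.

*Unobserved leaves.* Suppose $\mathcal G$ is a family of leaves, each of source mass at most $1/(2n)$. Give them independent fair binary values, give all other leaves the value $0$, and set $Y=F(X)$. Each leaf of $\mathcal G$ is unobserved with probability at least $1/2$. On that event, any prediction there has expected squared error at least $1/4$. This gives the lower bound $P(\bigcup\mathcal G)/8$.

*A target that favors rare leaves.* Let $1\le W\le2$. Take a complete binary tree of depth $t$ in which every node splits its own feature into two halves of equal source mass. Below each of the $2^t$ bottom nodes, attach a test on further features of its own, called a gate.

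Under $P$, first generate the gates independently, each open with probability $g_0$. Then generate the remaining features from the bottom of the tree to the top. Call a node *successful* if the path starting there ends at an open gate. If exactly one child of a node is successful, direct the node to that child with probability $W/2$. Otherwise use probability $1/2$. Within each half use the source conditional law, and give unused features their source law. Outside the gates, all conditional density ratios are at most $W$.

Siblings succeed independently with a common probability $g$. Their parent succeeds with probability $g'=g^2+Wg(1-g)$, and
$$\frac{g'}{1-g'}=\frac{g}{1-g}\cdot\frac{W-(W-1)g}{1-(W-1)g}\ge W\frac g{1-g}.$$
If $\mathcal G$ is the family of open-gate leaves, it follows that
$$P\big(\textstyle\bigcup\mathcal G\big)\ge\tfrac12\min\{1,W^tg_0\}. \tag{4}$$

*(a)* Take $t=L-1$. Let each gate be one threshold on an unshifted feature, with $g_0=\min\{1/2,2^t/(2n)\}$. Open-gate leaves have source mass at most $1/(2n)$, and (4) is at least $\frac1{16}\min\{1,(2W)^L/n\}$.

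*(b)* For the first lower bound, use one feature with $s$ values. Give $s-1$ of them target mass $p=\min\{1/(2s),(2n)^{-h}\}$ and source mass $p^{1/h}$, and let these form $\mathcal G$. The remaining value is no more likely under $P$ than under $Q$, so $P$ is admissible.

For fair bits, put
$$W=2^{1-h},\qquad D=\lceil\log_2(2n)\rceil,\qquad t=\min\big\{D-1,\lfloor\log_2(s/(D+1))\rfloor\big\}.$$
Let each gate be the conjunction of $D-t$ bits, each independently equal to one with target probability $2^{-h}$. The tree has at most $2^t(D+1)\le s$ leaves and uses fewer than $s$ features. Open-gate leaves have source mass $2^{-D}\le1/(2n)$. Finally, $W^tg_0=2^{t-hD}$. This is at least $1/2$ if $t=D-1$, and at least $s(4n)^{-h}/(2D+2)$ otherwise. Apply (4). ∎

#### 7.1.2 Proof of Theorem 4.1

Let $r=\lfloor(s-1)/2\rfloor$. Let $x_1,x_2\in\{0,\dots,r\}$ be independent under both laws. Each nonzero value has target mass $p\le1/(2r)$ and source mass $q=p^{1/h}$. This pair is admissible. The functions
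$$T_0=\mathbf 1\{x_1=0,\ x_2\ne0\},\qquad T_1=\mathbf 1\{x_2\ne0\}$$
are trees with at most $2r+1$ leaves. They differ exactly on $E=\{x_1\ne0,\ x_2\ne0\}$, where $P(E)=r^2p^2$ and $Q(E)=r^2q^2$.

*(a)* Take $p=\min\{1/(2r),(2nr^2)^{-h/2}\}$, so that $Q(E)\le1/(2n)$. With probability at least $1/2$ no observation falls in $E$, and the data are then the same under both trees. For any prediction, the two excess risks sum to at least $P(E)/2$. One of the expected risks is therefore at least
$$P(E)/8=\tfrac18\min\{1/4,\ r^{2-2h}(2n)^{-h}\}.$$

*(b)* Take $p=\min\{1/(2r),(nr)^{-h/2}\}$. Then
$$nrq^2\le1,\qquad Q(E)\le r/n,\qquad P(E)=\min\{1/4,\ r^{2-h}n^{-h}\}. \tag{5}$$
This proves the claim. ∎

#### 7.1.3 Proof of Theorem 4.2

*Upper bound.* We use the following standard fact [19, Theorem 7.1]. Least squares over a finite class $\mathcal H$ of $[0,1]$-valued functions satisfies
$$\mathbb E\,\mathcal E_Q(\widehat F)\le C\Big(\min_{f\in\mathcal H}\mathcal E_Q(f)+\frac{\log(2|\mathcal H|)}n\Big).$$
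Let $\mathcal H$ consist of the trees with at most $s$ leaves and values in $\{0,1/n,\dots,1\}$. Then $|\mathcal H|\le((1+sd)(n+1))^s$, so $\mathbb E\,\mathcal E_Q(\widehat F)\le Cs\log(nsd)/n$.

The difference $\widehat F-F$ equals a constant $f_v\in[-1,1]$ on each of at most $s^2$ cells. By concavity,
$$\mathcal E_P(\widehat F)\le\sum_v\big(Q(v)f_v^2\big)^h\le s^{2-2h}\,\mathcal E_Q(\widehat F)^h .$$
Jensen's inequality gives the claim.

*Lower bound.* Let $\kappa=\lceil2^{h/(1-h)}\rceil$ and $r=\lfloor(s-1)/(2\kappa+1)\rfloor$, and assume $r\ge1$. Take $x_1,x_2,E$ as in Section 7.1.2, with $p$ chosen as in (5).

Add $D=50r$ features $z_1,\dots,z_D$, independent given $(x_1,x_2)$. Under $Q$ they are uniform on $[2\kappa]$ when $E$ occurs, and uniform on $[\kappa]$ otherwise. Under $P$ they are always uniform on $[\kappa]$. Given $(x_1,x_2)$, every value in $[\kappa]$ has source probability at least $1/(2\kappa)$. Since $1/\kappa\le(2\kappa)^{-h}$, the pair is $h$-compatible.

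For a map $\iota:[r]\to[D]$, define
$$T_0^\iota=\begin{cases}\mathbf 1\{x_2\neq0\},&x_1=0,\\ \mathbf 1\{z_{\iota(x_1)}>\kappa\},&x_1\ne0,\end{cases}\qquad
T_1^\iota=\begin{cases}0,&x_2=0,\\ \mathbf 1\{z_{\iota(x_2)}\le\kappa\},&x_2\ne0.\end{cases}$$
These trees have depth $2$ and at most $(2\kappa+1)r+1\le s$ leaves. Outside $E$, all of them equal $\mathbf 1\{x_2\ne0\}$ almost surely. On $E$, $P$-almost surely, $T_0^\iota=0$ and $T_1^\iota=1$.

For $j\in\{0,1\}$, let $\mathbb M_j$ be the law of the sample labeled by $T_j^\iota$, with $\iota$ uniformly random. Let $\mathbb M$ be the law in which the labels on $E$ are independent fair bits instead. The likelihood ratio $d\mathbb M_0/d\mathbb M$ is the average over $\iota$ of the product of $2\cdot\mathbf 1\{Y=T_0^\iota(X)\}$ over the observations in $E$.

To compute its second moment, take independent copies $\iota,\iota'$. An observation in $E$ with $x_1=a$ contributes an expected factor $2$ if $\iota(a)=\iota'(a)$, and $1$ otherwise. Also $Q(E,\,x_1=a)=rq^2$. The number $H$ of agreements between $\iota$ and $\iota'$ is binomial with parameters $r$ and $1/D$. Using (5),
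$$1+\chi^2(\mathbb M_0\|\mathbb M)=\mathbb E(1+rq^2H)^n\le\mathbb Ee^H\le e^{(e-1)r/D}<1.04 .$$
The same calculation applies to $\mathbb M_1$. Each mixture is thus within $0.1$ of $\mathbb M$ in total variation, so they are within $0.2$ of each other.

For every $f$, we have $\int_E\big(f^2+(1-f)^2\big)\,dP\ge P(E)/2$. The two average risks therefore sum to at least $0.4\,P(E)$, and (5) completes the proof. ∎

#### 7.1.4 Proof of Lemma 5.2

Let $P$ be admissible. Generate the pairs $(U_i,V_i)$ in the admissible order. Given the earlier pairs, let $\rho\le m_i$ be the density, with respect to $Q_i$, of the target conditional law determined by the earlier coordinates of $U$. Draw $(U_i,V_i)$ from the maximal coupling of $\rho\,Q_i$ and $Q_i$. Then $U\sim P$.

In this coupling, the law of $U_i$ on the event $\{U_i\ne V_i\}$ has density $(\rho-1)_+$. Hence, for $g\ge0$,
$$\mathbb E\Big[\sum_{a\in\{U_i,V_i\}}g(a)\,\Big|\,\text{past}\Big]=\int g\,\max\{1,\rho\}\,dQ_i\le\int g\,m_i\,dQ_i ,$$
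where we used $m_i\ge1$. Also $\mathbb E[g(V_i)\mid\text{past}]=\int g\,dQ_i$. Apply the first relation for $i\in S$ and the second for $i\notin S$, from the last feature to the first. This proves (2).

Now let $(U,V)$ witness $\nu\in\mathcal P$, and let $\ell$ be the leaf of $\tau$ containing $U$. Define $U^\tau$ to equal $U$ on $S_\ell$ and $V$ elsewhere, and let $\nu^\tau$ be its law.

The features on the path are unchanged, so $U^\tau$ reaches the same leaf as $U$. Since $\{U^\tau_i,V_i\}\subseteq\{U_i,V_i\}$, the pair $(U^\tau,V)$ satisfies (2), so $\nu^\tau\in\mathcal P$. Finally, for each fixed leaf $\ell$, the event $U^\tau\in\ell$ implies $U^\tau\in K_{S_\ell}$. Thus, for $f\ge0$,
$$\int_\ell f\,d\nu^\tau\le\mathbb E\sum_{z\in K_{S_\ell}}(f\mathbf 1_\ell)(z)\le w(\ell)\int_\ell f\,dQ .$$
This is the density bound. ∎

#### 7.1.5 Proof of Lemma 5.3

Write $\psi=\psi(v,r)$, $\omega=\psi/u$, $g=R'-R$ and $a=\|g\|_v$. Form a tree $\tau$ by following the path to $v$, then the splits of $R$, then those of $R'$. It has at most $r^2$ leaves inside $v$. Each has depth at most $2L-|v|$, and $g$ is constant on each.

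Let $A$ be the union of those leaves with $w(\ell)\le\omega$. We claim that
$$\nu(v\setminus A)\le\psi\qquad\text{for every }\nu\in\mathcal P .$$
In the continuous model, and when $h=1$, the set $v\setminus A$ is empty. Otherwise $\omega=(r^2/u)^{1-h}$, so each discarded leaf has $Q(\ell)<u/r^2$. By Lemma 5.2, their total mass is at most $r^2(u/r^2)^h=\psi$.

Choose $\nu\in\mathcal P$ with $\int_vg^2\,d\nu\ge3a^2/4$. Since $|g|\le1$ and $\psi<a^2/144$,
$$a^2/2\le\int_Ag^2\,d\nu=\int_Ag^2\,d\nu^\tau\le a^2 .$$
Put $\phi=g\,\mathbf 1_A\,d\nu^\tau/dQ$. Then $|\phi|\le\omega$ and $\mathbb E_Q\phi^2\le\omega a^2$.

Let $\Xi$ be the average, over the $N$ observations, of
$$\phi(X)\Big(Y-\frac{R(X)+R'(X)}2\Big),$$
which is taken to be zero outside $v$. Declare $R'$ the winner if $\Xi>0$, and $R$ otherwise.

Because $\nu^\tau\in\mathcal P$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,\Xi=\int_Ag\,(F-R)\,d\nu^\tau-\frac12\int_Ag^2\,d\nu^\tau\le a\|F-R\|_v-\frac{a^2}4 .$$
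Symmetrically, $\mathbb E\,\Xi\ge a^2/4-a\|F-R'\|_v$.

The centered summands are bounded by $2\omega$ and have variance at most $\omega a^2$. By Bernstein's inequality and $a^2>144\,\omega\Lambda/N$,
$$\Pr\Big(|\Xi-\mathbb E\,\Xi|>\frac{a^2}8\Big)\le2\exp\Big(-\frac{Na^4/64}{2\omega a^2+\omega a^2/6}\Big)\le2e^{-\Lambda}.$$
Outside this event, $\Xi>0$ forces $a\le8\|F-R\|_v$, and $\Xi\le0$ forces $a\le8\|F-R'\|_v$. ∎

#### 7.1.6 Proof of Lemma 5.4

Order the candidates so that $r_j$ is nondecreasing. For $j<j'$, let $j$ win by default if $\|R_j-R_{j'}\|_v\le12\sqrt{\psi(v,r_{j'})}$. Otherwise apply Lemma 5.3 with $r=r_{j'}$.

The *score* of a candidate is its largest distance to a candidate that beats it, or zero if there is none. Output a candidate $\widehat R$ of least score.

With probability at least $1-J^2e^{-\Lambda}$, all tests satisfy the conclusion of Lemma 5.3. The score of each $R_j$ is then at most
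$$\max\big\{8\|F-R_j\|_v,\ 12\sqrt{\psi(v,r_j)}\big\}.$$
If $R_j$ is not the output, one of $R_j$ and $\widehat R$ beats the other. Their distance is therefore at most the larger of their scores, which is that of $R_j$. Hence
$$\|\widehat R-F\|_v\le9\|R_j-F\|_v+12\sqrt{\psi(v,r_j)} .$$
Square this and apply Cauchy–Schwarz, using $9^2+12^2=225$. ∎

#### 7.1.7 Proof of Theorem 5.5

A partition tree with at most $bL$ internal nodes can be built in $bL$ steps. Each step either does nothing or applies one of $M$ splits to one of at most $bLB$ leaves. Every candidate list therefore has at most $J$ members.

There are at most $(2BM)^L$ nodes of depth at most $L$. The lists of a round depend only on earlier blocks. By conditioning on those blocks and taking a union bound, all selections satisfy Lemma 5.4 with probability at least $1-\delta$. We work on this event.

Fix $T$. For a node $v$ of $T$, define
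$$\Gamma_v=\sum_{\ell\text{ below }v}\|F-T\|_\ell^2+\max_\pi\sum_{v'\in\pi}\psi(v',s_{v'}),$$
where $\pi$ ranges over the cuts of the subtree at $v$. Then, for every such cut,
$$\|F-T\|_v^2+\psi(v,s_v)\le\Gamma_v,\qquad\sum_{v'\in\pi}\Gamma_{v'}\le\Gamma_v. \tag{6}$$
We prove by induction on $j$ that
$$s_v\le b^j\quad\Longrightarrow\quad\|R_v^j-F\|_v^2\le2250^{\,j+1}\,\Gamma_v. \tag{7}$$

For $j=0$, the node $v$ is a leaf and the value of $T$ there is a candidate. Lemma 5.4 gives (7).

Let $j\ge1$ and $s_v\le b^j$. Let $\sigma$ be the top part of the subtree at $v$ whose internal nodes are those with more than $b^{j-1}$ leaves below them. Nodes at equal depth have disjoint subtrees, so at most $b$ internal nodes of $\sigma$ lie at each depth. Thus $\sigma$ has at most $bL$ internal nodes and appears in the list.

The leaves of $\sigma$ form a cut, and each satisfies $s_{v'}\le b^{j-1}$. By the induction hypothesis and (6),
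$$\|G_\sigma-F\|_v^2\le\sum_{v'}\|R^{j-1}_{v'}-F\|_{v'}^2\le2250^{\,j}\,\Gamma_v .$$

The restriction of $T$ to $v$ belongs to $\mathcal T(v,s_v)$, so $\|R_{\sigma,s_v}-G_\sigma\|_v\le\|T-G_\sigma\|_v$. It follows that
$$\|R_{\sigma,s_v}-F\|_v\le2\|G_\sigma-F\|_v+\|T-F\|_v\le3\sqrt{2250^{\,j}\,\Gamma_v}.$$
Lemma 5.4 now gives
$$\|R^j_v-F\|_v^2\le225\,(9\cdot2250^{\,j}+1)\,\Gamma_v\le2250^{\,j+1}\,\Gamma_v .$$
This proves (7). Apply it at the root with $j=k$. ∎

#### 7.1.8 Proof of Theorem 5.6

By Lemma 5.2, it suffices to bound the right side of Theorem 5.5. Note that $2250^{k+1}\le e^{C\sqrt{\log s}}$.

*(a)* Take $s=2^L$ and $B=2$. For each feature, put in the dictionary the thresholds at the source quantiles $j/(n2^L)$, for $1\le j<n2^L$. Then $M\le dn2^L$.

Obtain $T$ from $F$ by moving each threshold to a nearest quantile level and rounding the values to the grid. Add redundant splits so that all leaves have depth $L$.

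Each moved threshold reassigns a set of source mass at most $1/(n2^L)$, defined by one feature $i$. By (2) with $S=\{i\}$, its mass under any $\nu\in\mathcal P$ is at most $W/(n2^L)$. There are fewer than $2^L$ thresholds, so
$$\|F-T\|_\ell^2\le W/n+1/n^2\le3/n$$
for every leaf. The first sum in Theorem 5.5 is at most $3\cdot2^L/n$.

Since $W\le2$,
$$\psi(v,s_v)=W^L\,W^{L-|v|}\,u\le2^{-|v|}(2W)^Lu .$$
Every cut satisfies $\sum_{v\in\pi}2^{-|v|}=1$, so the second term is at most $(2W)^Lu$. Apply (3) and absorb the powers of $L$ into $e^{C\sqrt L}$.

*(b)* Take $M=d$. We may assume $L\le s$. Obtain $T$ by rounding the values of $F$. The first sum is at most $s/n^2\le s\,u^h$.

Put $\theta=\max\{1,2-2h\}$. Every cut satisfies $\sum_{v\in\pi}s_v\le s$, and $\theta\ge1$. Therefore
$$\sum_{v\in\pi}\psi(v,s_v)\le u^h\sum_{v\in\pi}s_v^\theta\le s^\theta u^h .$$
Apply (3). ∎

#### 7.1.9 Proof of Theorem 5.7

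Use trees with values in $\{0,1\}$, and measure errors against $F^\circ$. In both cases each $m_i$ is constant, so $\prod_{i\in S_\ell}m_i=w(\ell)$ on the whole space. Put $\omega_0=W^L$ in (a) and $\omega_0=u^{h-1}$ in (b). Redefine
$$\omega=2r\omega_0,\qquad\psi(v,r)=\omega u .$$
We first prove Lemma 5.3 for this penalty, with $12$ and $8$ replaced by $12/\gamma$ and $8/\gamma$.

*The test distribution.* Let $g=(R'-R)\mathbf 1_v$, and suppose $a=\|g\|_v>12\sqrt\psi/\gamma$. The function $g$ takes values in $\{0,\pm1\}$ and is a signed sum of at most $2r$ leaf indicators. Choose $(U,V)$ satisfying (2) with $\Pr(g(U)\ne0)\ge3a^2/4$.

Identify $K_{[d]}$ with a Boolean cube whose origin is $V$ and whose coordinates are the features with $U_i\ne V_i$. On this cube, $g$ is a multilinear polynomial. The variables of each of its monomials lie in $S_\ell$ for some leaf $\ell$ that meets $K_{[d]}$.

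If $g(U)\ne0$, choose an inclusion-minimal monomial with nonzero coefficient. Set exactly its variables to one. This gives a point $U'$ with $g(U')\ne0$, and $U'\in K_{S_\ell}$ for some leaf $\ell$ meeting $K_{[d]}$.

Call the outcome *good* if $g(U)\neq0$ and every leaf meeting $K_{[d]}$ has $w(\ell)\le\omega_0$. A leaf meets $K_{[d]}$ exactly when it meets $K_{S_\ell}$. By (2), this has probability at most $w(\ell)Q(\ell)$. In (a), no leaf has $w(\ell)>\omega_0$. In (b), such a leaf has $Q(\ell)<u$, so these leaves contribute at most $2ru^h=\psi$. The good event therefore has probability between $a^2/2$ and $a^2$.

Outside the good event, set $U'=U$. The law of $U'$ belongs to $\mathcal P$. Let $\mu$ be the part of this law carried by the good event. Summing (2) over the leaves with $w(\ell)\le\omega_0$ gives $d\mu/dQ\le\omega$.

*The test.* Let $\phi=g\,d\mu/dQ$, and let $\Xi$ be the sample average of $\phi(X)(Y-1/2)$. Declare $R'$ the winner if $\Xi>0$.

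Where $g\ne0$ and $F^\circ=R$, we have $g(F-1/2)\le-\gamma$. Everywhere $g(F-1/2)\le1/2$. Also $\mu(F^\circ\ne R)\le\|F^\circ-R\|_v^2$ and $\gamma\le1/2$. Thus
$$\mathbb E\,\Xi\le\|F^\circ-R\|_v^2-\gamma a^2/2,$$
and the symmetric lower bound holds for $R'$.

As before, $|\phi|\le\omega$ and $\mathbb E_Q\phi^2\le\omega a^2$. Bernstein's inequality gives
$$\Pr\big(|\Xi-\mathbb E\,\Xi|>\gamma a^2/4\big)\le2\exp\big(-N\gamma^2a^2/(35\omega)\big)\le2e^{-\Lambda}.$$
Outside this event, the loser satisfies
$$a\le2\|F^\circ-R^-\|_v/\sqrt\gamma\le8\|F^\circ-R^-\|_v/\gamma .$$

*The recursion.* The proofs of Lemma 5.4 and Theorem 5.5 now apply with $225/\gamma^2$ and $2250/\gamma^2$. The new penalty sums to at most $2s\omega_0u$ over every cut.

In (a), round the thresholds as in Section 7.1.8. The approximation term is at most $2^LW/n$.

In (b), we may assume that no path repeats a feature. Truncate the Bayes tree at depth $L=\lceil\log_2(2n)\rceil$. Every new leaf has source mass at most $1/n$, so by Lemma 5.2 the approximation term is at most $s\,n^{-h}$. In both cases (3) completes the proof. ∎

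#### 7.1.10 Proof of Corollary 5.8

Replace each $x_i$ by the first $L$ binary digits of $\Phi(x_i)$. Under $Q$ these are $dL$ independent fair bits, and a median tree is a categorical tree on them. Order the bits by feature, most significant digit first.

Condition on the earlier features and on the earlier digits of $x_i$. These digits confine $x_i$ to an interval $I$. Its target law is the standard normal law conditioned on $I$ and tilted by $e^{\mu x}$, with $|\mu|\le\lambda$. By symmetry, assume $\mu\ge0$.

The increasing map $t$ that transports $\mathcal N(0,1)$ to its conditional law on $I$ is $1$-Lipschitz, by Caffarelli's contraction theorem [20]. The next digit records whether $x_i$ exceeds the median $t(0)$. For a standard normal $Z$, the target odds of this event are
$$1\le\frac{\mathbb E[e^{\mu(t(Z)-t(0))};\,Z>0]}{\mathbb E[e^{\mu(t(Z)-t(0))};\,Z<0]}\le\frac{\mathbb E[e^{\mu Z};\,Z>0]}{\mathbb E[e^{\mu Z};\,Z<0]}=\frac{\Phi(\mu)}{\Phi(-\mu)} .$$

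Each value of the digit thus has conditional probability at most $\Phi(\lambda)=2^{-h}$. Averaging preserves this bound when we condition only on the earlier bits. The law of the bits is therefore admissible, and Theorem 5.6(b) applies. We may assume $L\le s$, so replacing $d$ by $dL$ changes only the constant. ∎
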